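# Anonymous Triggering of the Proportional-Integral Algorithm Has Broadcast Exponent 3/4, and Two Colors Beat It on Regular Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how few broadcasts the first event-triggered proportional-integral algorithm of Du, Yi, Zhang, George, and Yang can use when its triggering law and the common scale of its edge weights are redesigned. The local costs are convex with globally Lipschitz gradients, their sum is restricted strongly convex, and their condition number is bounded. Let χ be the condition number of the Laplacian. Among deterministic laws that ignore the numbering of agents and coordinates, the optimal worst-case number of broadcasts per agent has order χ^{3/4} log(1/ε) as the accuracy ε tends to zero. The lower bound holds on rings, even for laws that know the whole problem. The upper bound holds on every connected undirected graph. Anonymity cannot be dropped: on regular bipartite graphs, including even rings, giving the two sides different schedules lowers the exponent to 1/2+η for any η>0.**

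## I. Introduction

In distributed optimization, agents minimize the sum of their private costs while talking only to their neighbors. The proportional-integral (PI) algorithm of [2], [3] does this in continuous time. In its event-triggered form, each agent broadcasts at isolated instants, and its neighbors hold the last value received.

Earlier work on communication falls into two groups. The first group fixes a triggering law and proves convergence [1], [4]–[6]. In particular, Du et al. [1] use exponentially decaying thresholds, exclude Zeno behavior, and obtain exponential convergence under restricted strong convexity. Their rate is measured in time rather than in broadcasts, and they propose dynamic laws as a next step. Performance comparisons, such as [7] for noisy consensus, concern particular laws.

The second group counts the rounds of discrete-time algorithms. For well-conditioned costs, the PI-type method EXTRA has a bound of order $\chi$, up to logarithms [8]. Methods with redesigned dynamics attain the optimal order $\sqrt\chi$ [9]. Neither group determines how much the PI dynamics can gain from better triggering times.

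*Statement of Contributions:* We treat the first algorithm of [1], with a free gain, under the assumptions of Section III.

1. On rings, every anonymous law needs $\Omega(\chi^{3/4}\log(1/\varepsilon))$ broadcasts per agent, whatever the gain.
2. On every connected graph, one synchronous schedule and a suitable gain attain this order as $\varepsilon\to0$, for all admissible costs of bounded condition number.
3. On regular bipartite graphs, two schedules and a suitable gain attain the exponent $1/2+\eta$. One bit of identity per agent therefore saves a polynomial factor.

Synchronous inter-event times act as step sizes, and several of our tools come from that subject. Acceleration by step sizes goes back at least to [10]. Fractal orderings were introduced in [11] and analyzed under additive perturbations in [12], for real spectra. The exponent that arises here is the classical one for polynomial inequalities at a corner [13]; see [14] for angle-dependent Krylov bounds. We also use a standard integral from the theory of entire functions [15], the symmetry argument for anonymous networks [16], and Koksma's estimate for the van der Corput sequence [17].

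These results do not imply ours. On a ring of $N$ agents, a real polynomial of degree at most $N$ annihilates all disagreement modes, so a degree argument cannot give our bound $N^{3/2}$. The second result must tolerate a nonlinear term comparable to the spectral gap without losing a logarithm. The third goes below the corner exponent, because asynchronous broadcasts can emulate complex step sizes.

Sections II and III set up the problem, and Section IV states the results. Section V presents the ring example, and Section VI concludes. The proofs are in the Appendix.

*Notations:* The imaginary unit is $\mathrm i$, and $L^+$ is the pseudoinverse of $L$. We write $L$ also for $L\otimes I_n$. Positive constants $c,C$ may change from line to line. They depend only on the parameter $\beta$ below and, in Theorem 3 and its proof, on $\eta$. We write $a\asymp b$ if $cb\le a\le Cb$.

## II. Preliminaries

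All graphs are undirected, connected, and positively weighted, with $N\ge2$ nodes. Let $\rho(L)$ and $\rho_2(L)$ be the largest and the smallest positive eigenvalues of the Laplacian $L$, and put $\chi=\rho(L)/\rho_2(L)$.

A graph is *regular bipartite* if all weighted degrees are equal and the nodes can be colored red and black so that every edge joins different colors. A ring with equal weights has $\chi\asymp N^2$, and it is regular bipartite when $N$ is even.

## III. Problem Formulation and Motivation

The agents minimize $f=\sum_{i=1}^Nf_i$ over $\mathbb R^n$.

**Assumption 1.** *Each $f_i$ is convex and has a globally $M$-Lipschitz gradient.*

**Assumption 2.** *The function $f$ has a minimizer $x^*$, and $\nabla f(x)^\top(x-x^*)\ge m_f\|x-x^*\|^2$ for all $x$, where $m_f>0$.*

The condition number of the costs is $\kappa=NM/m_f\ge1$. With hats denoting the most recently broadcast values, the algorithm is

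$$\dot q_i=\sum_jL_{ij}\hat x_j,\qquad \dot x_i=-\beta\sum_jL_{ij}\hat x_j-\sum_jL_{ij}\hat q_j-\alpha\nabla f_i(x_i), \tag{1}$$

where $\alpha>0$ and $0<\beta<2$. Algorithm (2) of [1] has $\alpha=\beta=1$. Choosing another $\alpha$ is equivalent to dividing all edge weights by $\alpha$ and rescaling time. Set

$$\phi=\arccos(-\beta/2),\qquad \omega=e^{\mathrm i\phi},\qquad p=\frac{\pi}{2\phi}\in\Big(\frac12,1\Big).$$

For $\beta=1$ we have $p=3/4$.

An *instance* consists of the graph, the costs, the gains, and the initial states. A *triggering law* assigns to each instance one increasing sequence of broadcast times per agent. Each sequence starts at $0$ and is finite or tends to infinity. The law need not be local or causal.

A law is *synchronous* if all the sequences coincide. It is *anonymous* if renumbering the agents permutes the sequences accordingly, and renumbering the coordinates of $\mathbb R^n$ leaves them unchanged. The law of [1] is anonymous when the agents use equal parameters. So are deterministic static, dynamic, and self-triggered rules built from norms and run identically by all agents.

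Let $t_\varepsilon$ be the first time from which $\|x_i(t)-x^*\|\le\varepsilon$ holds forever for all $i$. Let $K(\varepsilon)$ be the largest number of broadcasts made by one agent in $[0,t_\varepsilon]$, with $K(\varepsilon)=\infty$ if there is no such time. Our aim is to minimize

$$\mathcal K=\limsup_{\varepsilon\to0}\frac{K(\varepsilon)}{\log(1/\varepsilon)}.$$

## IV. Broadcast Complexity of the Event-Triggered Algorithm

Our first result limits every anonymous redesign of the law in [1].

**Theorem 1.** *For every sufficiently large $N$, there are quadratic costs on $\mathbb R^N$ satisfying Assumptions 1–2 with $\kappa=2$, and initial states with $\|x_i(0)-x^*\|\le2$ and $q_i(0)=0$, with the following property. On the ring of $N$ agents, for every common edge weight, every $\alpha>0$, and every anonymous or synchronous law,*

$$K(\varepsilon)\ge c\,\chi^p\log(c/\varepsilon),\qquad 0<\varepsilon<c.$$

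**Proof:** See Section V and Appendix B. ∎

The exponent is attained on every graph.

**Theorem 2.** *For every connected graph and every $M>0$, there are a gain $\alpha\asymp\rho_2(L)/M$ and a cyclic synchronous schedule, depending only on $\beta$, $\rho(L)$, and $\rho_2(L)$, such that*

$$\mathcal K\le C\kappa\chi^p$$

*for all costs satisfying Assumptions 1–2 and all initial states.*

**Proof:** See Appendix C. ∎

This schedule is anonymous, so the two theorems combine as follows.

**Corollary 1.** *Let $\beta=1$ and fix $\bar\kappa\ge2$. Consider all problems satisfying Assumptions 1–2 with $\kappa\le\bar\kappa$ and $\chi\le\bar\chi$. The best bound on $\mathcal K$ that an anonymous law and a choice of $\alpha$ can guarantee is $\Theta(\bar\chi^{3/4})$ as $\bar\chi\to\infty$.*

Our last result shows that Theorem 1 fails without its hypothesis on the law.

**Theorem 3.** *Let $\eta>0$. For every connected regular bipartite graph and every $M>0$, there are a gain $\alpha$ and two cyclic schedules, one for each color, such that*

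$$\mathcal K\le C\kappa\chi^{1/2+\eta}$$

*for all costs satisfying Assumptions 1–2 and all initial states.*

**Proof:** See Appendix D. ∎

**Remark 1.** *The schedules never inspect the state. Thus, among anonymous laws, state-dependent triggering cannot improve the worst-case order in $\chi$. The exponent can be lowered by breaking symmetry, as in Theorem 3, or by raising the proportional gain, since $p\to1/2$ as $\beta\to2$.*

**Remark 2.** *Theorem 1 does not cover agents with unequal triggering parameters, although it limits any guarantee that holds for all parameter choices. The upper bounds need a shared clock and global Lipschitz constants, and we do not claim that their dependence on $\kappa$ is optimal. Theorem 3 uses a very small gain and permits large transients. The second algorithm of [1] is not treated here.*

## V. An Example

Index the agents of a ring modulo $N$. After rescaling time, the edge weight is $1/4$. Put $d=\lfloor N/4\rfloor$. For $1\le k\le d$, let $v_k(i)\in\mathbb R^N$ have entries

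$$v_k(i)_l=\sqrt{2/N}\cos\big(2\pi k(l-i)/N\big).$$

For fixed $i$ these vectors are orthonormal, and

$$\sum_jL_{ij}v_k(j)=\lambda_kv_k(i),\qquad\lambda_k=\sin^2(\pi k/N).$$

Take

$$f_i(x)=\frac12\|x\|^2-\frac12\sum_{k=1}^d\big(v_k(i)^\top x\big)^2,\qquad x_i(0)=\sum_{k=1}^d\frac{v_k(i)}k,\qquad q_i(0)=0.$$

Each Hessian is an orthogonal projection, so $M=1$. The average over $i$ of $v_k(i)v_k(i)^\top$ is half the projection onto the $k$th Fourier plane. Hence $x^*=0$ and $\kappa=2$.

Shifting both the agents and the coordinates by one leaves the instance unchanged. Every anonymous law is therefore synchronous on it. For common triggering times, substitution shows that the solution of (1) is $x_i=\sum_kX_kv_k(i)$, $q_i=\sum_kQ_kv_k(i)$, where

$$\dot Q_k=\lambda_k\hat X_k,\qquad\dot X_k=-\lambda_k(\beta\hat X_k+\hat Q_k). \tag{2}$$

All local gradients vanish along this solution, so $\alpha$ plays no role. An inter-event interval of length $h$ multiplies $Z_k=X_k-\bar\omega Q_k$ by $1+\omega h\lambda_k$.

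For $\beta=1$ and large even $N$, the results on this instance are as follows. The first row is also proved in Appendix B.

| Triggering | $\mathcal K$ |
|---|---|
| Any common fixed period | $\Omega(N^2)$ |
| Best anonymous law | $\Theta(N^{3/2})$ |
| Two colors | $O(N^{1+\eta})$ for any $\eta>0$ |

## VI. Conclusions

For smooth convex costs of bounded condition number and a free gain, anonymous triggering of the first PI algorithm of [1] has the sharp network exponent $3/4$. Two colors reduce it to nearly $1/2$ on regular bipartite graphs. Whether agent identities give the same saving on all graphs remains open.

## Appendix

### A. Useful Lemmas

Put $h_0=\beta/2$ and

$$\psi(t)=\log|1+\omega t|=\tfrac12\log(1-\beta t+t^2),\qquad\Psi(y)=\int_0^y\psi(t)t^{-1-p}\,dt.$$

For $t\ge0$ we have $|\psi'(t)|\le C/(1+t)$ and $\psi(t)=\log(1+t)+O(1)$. Also $\psi(t)\le-ct$ on $[0,h_0]$.

**Lemma 1.** *For $0<b<1$ and $a\in\mathbb C\setminus(-\infty,0]$,*

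$$\int_0^\infty\log|1+at|\,t^{-1-b}\,dt=\frac{\pi\operatorname{Re}(a^b)}{b\sin\pi b}. \tag{3}$$

*Moreover, $-\Psi(y)\asymp y^{1-p}$ for $0<y\le1$, and $-\Psi(y)\asymp y^{-p}\log(2+y)$ for $y\ge1$.*

**Proof:** For $a>0$, integration by parts and the beta integral give $\int_0^\infty\log(1+at)t^{-1-b}dt=\pi a^b/(b\sin\pi b)$. Continue analytically in $a$ and take real parts.

Since $p\phi=\pi/2$, we get $\Psi(\infty)=0$. The function $\psi$ is negative on $(0,\beta)$ and positive beyond, so $\Psi<0$ on $(0,\infty)$. The estimates follow from $\psi(t)\sim-\beta t/2$ at zero and $\psi(t)\sim\log t$ at infinity. ∎

For a positive integer $k=\sum_lb_l2^l$ written in binary, let $u_k=\sum_lb_l2^{-l-1}$. The *level* of $k$ is the largest $i$ such that $2^i$ divides $k$. A *block of level $i$* is a set $\{l2^i+1,\dots,(l+1)2^i-1\}$ with $l\ge0$. Blocks of level $0$ are empty. A *segment* is an initial or final interval of a block.

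**Lemma 2.**

*(a) A segment with at least $2^i-1$ elements is a disjoint union of blocks of distinct levels and single indices of distinct levels. The highest of these levels is at least $i$ and is attained by a block.*

*(b) Removing the index of highest level from an interval of positive integers leaves two segments, possibly empty.*

*(c) Let $\Theta\ge-b$ be integrable on $(0,1]$, with variation $V$ on $[2^{-i},1]$. For every block $B$ of level $i$,*

$$\sum_{k\in B}\Theta(u_k)\le2^i\int_0^1\Theta+V+b.$$

**Proof:** (a) A segment with exactly $2^i-1$ elements is a block. Otherwise, expand its length in binary. Starting from the end of the ambient block, and taking the largest term first, each term $2^l$ contributes one block and one index of level $l$.

(b) Between two indices of equal level lies one of higher level. So the index of highest level is unique, and the interval lies within the two adjacent blocks of that level and the index itself.

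(c) The points $u_k$, $k\in B$, lie one in each interval $[l2^{-i},(l+1)2^{-i})$, $1\le l<2^i$. Compare each value with the mean over its interval. The omitted interval $l=0$ costs at most $b$. ∎

We next rewrite (1). Stacked vectors carry the norm $(N^{-1}\sum_i\|z_i\|^2)^{1/2}$, and $\Pi$ is the orthogonal projection onto consensus vectors. For $z=x-\bar\omega q$, we have $x=\operatorname{Im}(\omega z)/\sin\phi$ and

$$\dot z=A\hat z+w(z),\qquad A=\omega L,\qquad w(z)=-\alpha\big(\nabla f_i(x_i)\big)_{i=1}^N.$$

The map $w$ is Lipschitz with constant $\ell=\alpha M/\sin\phi$. We rescale time so that $\rho(L)=1$ in Appendix C and $\rho(L)=2$ in Appendix D. In both cases $\|A^+\|\le\chi$. Define

$$v(z)=(I-\Pi)z+A^+w(z),\qquad r(z)=Az+w(z)=Av(z)+\Pi w(z).$$

A *step* of length $h$ is a broadcast by all agents followed by silence for time $h$. During a step starting at $z$, the velocity is $r(z)+w(z(t))-w(z)$. If $\ell h\le1/2$, the displacement is thus at most $2h\|r(z)\|$, and the final state $z^+$ satisfies

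$$\|z^+-z-hr(z)\|\le2\ell h^2\|r(z)\|. \tag{4}$$

**Lemma 3.** *There is $\delta_0>0$, depending only on $\beta$, with the following property. Let Assumptions 1–2 hold. Suppose a schedule repeats a cycle that starts with a broadcast by all agents and contains at most $m$ broadcasts per agent. Suppose that, for some $T\ge\chi$ with $\ell T\le\delta_0$, the cycle maps every $z$ to*

$$z^+=z-v(z)+T\Pi w(z)+e,\qquad\|e\|\le\delta_0\mathcal Q, \tag{5}$$

*where $\mathcal Q=\|v(z)\|+T\|\Pi w(z)\|$. Then $\mathcal K\le C\kappa m/(\ell T)$.*

**Proof:** Write $v=v(z)$. From (5), $\|z^+-z\|\le2\mathcal Q$ and

$$v(z^+)=(I-\Pi)e+A^+\big(w(z^+)-w(z)\big). \tag{6}$$

Hence $\|v(z^+)\|\le3\delta_0\mathcal Q$.

Let $g=f/N$, let $\bar x$ be the average of the $x_i$, and put $a=\alpha T$ and $\gamma=a\|\nabla g(\bar x)\|$. Since $\omega A^+w$ is real, $(I-\Pi)x=\operatorname{Im}(\omega v)/\sin\phi$. Therefore

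$$\|\Pi w(z)+\alpha\mathbf 1\otimes\nabla g(\bar x)\|\le\ell\|v\|,\qquad\mathcal Q\le2\|v\|+\gamma.$$

The average of the $q_i$ is constant, so (5) gives $\|\bar x^+-\bar x+a\nabla g(\bar x)\|\le2\delta_0\mathcal Q$. As $aM\le\delta_0$, the descent lemma yields

$$a\big(g(\bar x^+)-g(\bar x)\big)\le-\gamma^2+C\delta_0(\gamma^2+\|v\|^2).$$

Let $W=a(g(\bar x)-g(x^*))+\|v\|^2$. For small $\delta_0$, we obtain $W^+\le W-\frac12(\gamma^2+\|v\|^2)$.

Convexity and Assumption 2 give

$$\frac M{2\kappa}\|\bar x-x^*\|^2\le g(\bar x)-g(x^*)\le\frac\kappa M\|\nabla g(\bar x)\|^2.$$

Thus $W^+\le(1-aM/(2\kappa))W$, where $aM=\ell T\sin\phi$.

At the start of a cycle, both $\|x-\mathbf 1\otimes x^*\|$ and $\|r(z)\|$ are $O(\sqrt W)$. By Gronwall's inequality, the displacement within the cycle is $O(\|r(z)\|)$. These implied constants depend on the instance and the schedule but not on the cycle number, so they do not affect $\mathcal K$. ∎

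### B. Proof of Theorem 1

We use the instance of Section V.

(i) *Accuracy forces every mode to be small.* Suppose $K=K(\varepsilon)<\infty$. Let $0=t_1<t_2<\cdots$ be the common triggering times, and put $h_l=t_{l+1}-t_l$.

If $t_{K+1}$ exists, then $|X_k|,|\hat X_k|\le\varepsilon$ from that time on. By (2), $\hat Q_k$ stays within $\varepsilon$ of $Q_k(t_{K+1})$ for a further time $1/\lambda_k$. Integrating the equation for $X_k$ over this interval gives $|Q_k(t_{K+1})|\le5\varepsilon$. Hence $|Z_k(t_{K+1})|\le6\varepsilon$.

If $t_K$ is the last triggering time, then $X_k$ is afterwards affine and bounded, hence constant. So $Q_k(t_K)=-\beta X_k(t_K)$ and $|Z_k(t_K)|\le3\varepsilon$.

Since $Z_k(0)=1/k$, in both cases there is $K'\le K$ such that

$$\sum_{l=1}^{K'}\psi(h_l\lambda_k)\le\log(6k\varepsilon),\qquad1\le k\le d. \tag{7}$$

(ii) *No interval helps all modes much.* We construct weights $w_k\ge0$ with

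$$\sum_kw_k\psi(h\lambda_k)\ge-C\quad\text{for all }h>0,\qquad\sum_kw_k\asymp N^{2p},\qquad\sum_kw_k\log k\le CN^{2p}. \tag{8}$$

Fix an integer $k_0\ge1$, and put $a=\lambda_{k_0}$ and $b=\lambda_d\in[1/4,1/2]$. Set $w_k=0$ for $k\le k_0$, and

$$w_k=\frac1{\lambda_k}\int_{\lambda_{k-1}}^{\lambda_k}\lambda^{-p}\,d\lambda,\qquad k_0<k\le d.$$

With $\varphi(t)=\psi(t)/t$, the first sum in (8) is obtained from

$$h\int_a^b\varphi(h\lambda)\lambda^{-p}\,d\lambda=h^p\Psi(hb)+h^p|\Psi(ha)| \tag{9}$$

by replacing $\varphi(h\lambda)$ with $\varphi(h\lambda_k)$ on $[\lambda_{k-1},\lambda_k]$.

On this interval, $\lambda_k-\lambda\le C\sqrt{a\lambda}/k_0$. Also $|\varphi'(t)|\le C\log(2+t)/(1+t)^2$, and this bound decreases in $t$. With $y=ha$, the replacement error is therefore at most

$$\frac C{k_0}h^p\sqrt y\int_y^\infty\frac{\log(2+t)}{(1+t)^2}\,t^{1/2-p}\,dt\le\frac C{k_0}h^p|\Psi(y)|.$$

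The inequality follows from Lemma 1, using $\sqrt y\le y^{1-p}$ when $y\le1$. The constants here do not depend on $k_0$.

Choose $k_0$ so that the last term of (9) absorbs this error. The sum is then at least $h^p\Psi(hb)\ge-C\log(2+h)$. Since $\psi(hb)\ge\log(2+h)-C$, adding a constant to $w_d$ proves the first claim in (8). Before this addition, $w_k\asymp N^{2p}k^{-1-2p}$ for $k>k_0$. This gives the other two claims.

(iii) Multiply (7) by $w_k$ and sum. By (8), $-CK\le(\sum_kw_k)\log(C\varepsilon)$. Since $\chi\asymp N^2$, the theorem follows. ∎

For a fixed period $h$ and small $\varepsilon$, (7) with $k=d$ forces $h\lambda_d<\beta$. Then (7) with $k=1$ gives $K\ge cN^2\log(1/(6\varepsilon))$, as stated in Section V.

### C. Proof of Theorem 2

(i) *The schedule.* Put $s=1/p\in(1,2)$ and $\tau_i=2^{si}$. For an integer $J$ chosen in (v), let $\mu$ be the measure consisting of an atom of mass $a_0$ at $h_0$ and the density

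$$h^{-1-p}\sum_{i=0}^J\frac{\mathbf 1_{(h_0,\tau_i]}(h)}{(J-i+1)^2}.$$

Since $\psi(t)\asymp -t$ in absolute value and sign on $[0,h_0]$, we can fix $a_0$ so that

$$a_0\psi(\lambda h_0)\le2\int_0^{h_0}\psi(\lambda h)h^{-1-p}\,dh\qquad(0\le\lambda\le1).$$

It follows that

$$\int\psi(\lambda h)\,d\mu(h)\le\lambda^p\sum_{i=0}^J\frac{\Psi(\lambda\tau_i)}{(J-i+1)^2}, \tag{10}$$

and every term on the right is nonpositive.

The total mass of $\mu$ lies between two constants. Let $H$ be the nonincreasing function on $(0,1]$ whose distribution is $\mu$ normalized to mass one. Since $\mu((h,\infty))\le Ch^{-p}$, we have $H(u)\le Cu^{-s}$.

One cycle consists of the steps

$$h_k=H(u_k),\qquad1\le k<2^J.$$

A step of level $i$ has length at most $C\tau_i$. A block of level $i$ has duration at most $C\sum_{l\ge1}(2^i/l)^s\le C\tau_i$.

(ii) *Linear estimates.* For a set $U$ of consecutive steps, define the polynomials

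$$P_U(\lambda)=\prod_{k\in U}(1+\omega h_k\lambda),\qquad S_U(\lambda)=\frac{P_U(\lambda)-1}{\omega\lambda}.$$

Without an argument, they are evaluated at $L$. If $w$ were constant, $U$ would map $z$ to $P_Uz+S_Uw=z+S_Ur(z)$.

Let $B$ be a block of level $i$, let $\lambda\in[0,1]$, and put $y=\lambda\tau_i$ and $j=J-i$. We claim

$$\log|P_B(\lambda)|\le C\log(1+y)-c(j+1)^{-2}y^{p/2}\mathbf 1_{y\ge1}. \tag{11}$$

For $y<1$, this follows from the bound on the duration. For $y\ge1$, let $i'\ge0$ be the least index with $\lambda\tau_{i'}\ge1$. Then $\lambda\tau_{i'}\le4$ and $0\le i-i'\le\log_2y$. Keeping only the term $i'$ in (10) gives

$$2^i\int_0^1\psi(\lambda H(u))\,du\le-\frac{cy^p}{(j+1+\log_2y)^2}\le-\frac{cy^{p/2}}{(j+1)^2}.$$

The integrand is bounded below, and its variation on $[2^{-i},1]$ is at most $C\log(1+y)$. Lemma 2(c) proves (11).

Now decompose a segment $U$ by Lemma 2(a), and let $y$ and $j$ refer to its highest level. Summing over the pieces gives

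$$\log\big((1+y)|P_U(\lambda)|\big)\le C\log^2(2+y)-c(j+1)^{-2}y^{p/2}\mathbf 1_{y\ge1}\le C\log^2(j+2).$$

For the last inequality, treat $y\le(j+2)^{8/p}$ and larger $y$ separately.

Put $\Lambda_i=I+\tau_iL$ and $\Gamma_j=\exp(C\log^2(j+2))$, with this last constant. Every segment with at least $2^i-1$ steps then satisfies

$$(1+\lambda\tau_i)|P_U(\lambda)|\le\Gamma_{J-i}\ \text{ on }[0,1],\qquad\|\Lambda_iP_U\|\le\Gamma_{J-i}. \tag{12}$$

Finally, if $U$ has duration at most $C\tau_i$ and $|P_U|\le\Gamma$ on $[0,1]$, then

$$\|\Lambda_iS_U\|\le C\Gamma\tau_i. \tag{13}$$

Indeed, $|S_U(\lambda)|\le C\tau_i$ when $\lambda\tau_i\le1$, and $|S_U(\lambda)|\le2\Gamma/\lambda$ otherwise.

(iii) *A recursion for the nonlinear error.* Let $d_U(z)$ be the true state after $U$, started from $z$, minus $z+S_Ur(z)$. Put $\mathcal N_i(r)=\tau_i\|\Lambda_i^{-1}r\|$, and note that $\mathcal N_i(Ae)\le\|e\|$. Let $\theta_i$ be the least constant such that

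$$\|\Lambda_id_B(z)\|\le\theta_i\,\mathcal N_i(r(z))$$

for all $z$ and all blocks $B$ of level $i$ in the cycle. Clearly $\theta_0=0$.

Fix $1\le D\le i$, and abbreviate

$$R=2^D,\quad\Gamma=\Gamma_{J-i+D},\quad\tau=\tau_i,\quad\Lambda=\Lambda_i,\quad\Lambda'=\Lambda_{i-D},\quad\theta'=\theta_{i-D}.$$

We show that, for $G_0=(R\Gamma)^{C_0}$ with a suitable constant $C_0$,

$$G_0(\ell\tau+\theta')\le1\quad\Longrightarrow\quad\theta_i\le4R\Gamma^2\theta'+G_0(\ell\tau+\theta'^2). \tag{14}$$

Below, $G$ denotes any factor bounded by $(R\Gamma)^C$. Note that $\|\Lambda\Lambda'^{-1}\|\le R^s$.

Split a block $B$ of level $i$ into pieces $1,\dots,2R-1$. The odd pieces are blocks of level $i-D$, and the even pieces are the single steps between them. Subscripts on $P$ and $S$ now refer to pieces. Let $z_l$ be the state after piece $l$, let $d_l$ be the error $d_U(z_{l-1})$ of that piece, and put

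$$r_0=r(z_0),\quad\mathcal N=\mathcal N_i(r_0),\quad e_l=z_l-z_0-S_{\le l}r_0,\quad\Delta_l=w(z_l)-w(z_0).$$

Then $e_0=0$, $e_{2R-1}=d_B(z_0)$, and

$$e_l=P_le_{l-1}+S_l\Delta_{l-1}+d_l,\qquad r(z_l)=P_{\le l}r_0+Ae_l+\Delta_l. \tag{15}$$

Write $|e|_l=\|\Lambda e\|$ for odd $l$ and $|e|_l=\|e\|$ for even $l$. Let $E=\max_l|e_l|_l$.

*Propagation.* The product $P_{l'}\cdots P_{l+1}$ has norm at most $G$ from $|\cdot|_l$ to $|\cdot|_{l'}$. For a single odd piece, this is (12). Otherwise, cut the product at its step $k$ of highest level. Each of the two remaining segments is empty or contains an odd piece, so each has norm at most $\Gamma$. The remaining factors are handled as follows.

- If $l'$ is odd, the later segment absorbs the output factor $\Lambda$, by (12).
- If $l$ is even, the earlier segment absorbs $I+h_kA$, by (12).
- If $l$ is odd, the input norm absorbs $I+h_kA$, since $h_k\le C\tau$.

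*Sources.* By (13), $\|\Delta_l\|\le G\ell(\mathcal N+E)$, and hence

$$|S_l\Delta_{l-1}|_l\le G\ell\tau(\mathcal N+E).$$

For even $l$, (12) and (15) give $\tau\|r(z_{l-1})\|\le G(\mathcal N+E)$. So (4) yields $\|d_l\|\le G\ell\tau(\mathcal N+E)$. For odd $l$, the definition of $\theta'$ and (15) give

$$\|\Lambda'd_l\|\le\theta'\Big[R^{-s}\|\Lambda P_{<l}\Lambda'^{-1}\|\,\mathcal N+E+G\ell\tau(\mathcal N+E)\Big]. \tag{16}$$

Summing the propagated sources gives $E\le G(\ell\tau+\theta')(\mathcal N+E)$. For large $C_0$, the hypothesis of (14) then implies

$$E\le G(\ell\tau+\theta')\mathcal N\le\mathcal N.$$

*The final error.* Insert this bound into the sources. Apart from the first term of (16), they contribute at most $G(\ell\tau+\theta'^2)\mathcal N$ to $\|\Lambda e_{2R-1}\|$. For each odd $l$, that first term contributes at most

$$\theta'R^{-s}\,\|\Lambda P_{>l}\Lambda'^{-1}\|\,\|\Lambda P_{<l}\Lambda'^{-1}\|\,\mathcal N.$$

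Both operator norms are at most $R^s\Gamma$. One of the two segments contains at least $2^{i-1}$ steps, so by (12) its norm is at most $4\Gamma$. Summing over the $R$ odd pieces proves (14).

(iv) *Solving the recursion.* Let $\gamma=(1+s)/2$, $\delta=\ell\tau_J$, and $D_j=D_0+\lceil\sqrt j\rceil$. Since $j\le D_j^2$, we have $\log\Gamma_{j+D_j}\le C\log^2(D_j+2)$. Fix $D_0$ so large that

$$4\cdot2^{(1-\gamma)D_j}\Gamma_{j+D_j}^2\le1/3\qquad\text{for all }j\ge0.$$

At level $i=J-j$, use $D=\min(i,D_j)$. Then $G_0\le2^{CD_j}\le C_12^{(s-\gamma)j}$ for a constant $C_1\ge1$.

If $\delta\le1/(9C_1^2)$, we claim that $\theta_i\le3C_1\delta2^{-\gamma j}$. By induction on $i$,

$$\theta'\le3C_1\delta2^{-\gamma(j+D_j)};$$

this also holds when $D=i$, because then $\theta'=0$. Hence $G_0\theta'\le1/3$ and $G_0\ell\tau\le C_1\delta2^{-\gamma j}\le1/9$. So (14) applies, and each of its three terms is at most $C_1\delta2^{-\gamma j}$. This proves the claim, and in particular $\theta_J\le3C_1\delta$.

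(v) *Conclusion.* Let $J$ be minimal with $\tau_J\ge C_2\chi$, where $C_2\ge2\Gamma_0$. Let $P$ and $T$ be the polynomial and the duration of the cycle. By (12), $|P(2\Gamma_0/\tau_J)|\le1/2$. Since $\psi(t)\ge-Ct$, this gives $T\ge c\tau_J$, with $c$ independent of $C_2$. Thus $T\asymp\tau_J$.

Writing $v=v(z)$, the cycle maps $z$ to

$$z-v+T\Pi w(z)+Pv+d,\qquad\|Pv\|\le\frac{\Gamma_0}{C_2}\|v\|,\qquad\|d\|\le C\delta\mathcal Q.$$

Take $C_2$ large, and choose $\alpha$ so that $\delta$ is a small constant. Lemma 3 then applies with $\ell T\asymp1$ and $m<2^J=\tau_J^p\le C\chi^p$. ∎

### D. Proof of Theorem 3

We may assume that $\eta<1/2$. We may also assume that $\chi$ is large, since Theorem 2 covers bounded $\chi$. Put $b=(1+\eta)/2$ and $\nu=\lceil\log^2\chi\rceil$. Parts (i)–(iv) concern the linear system $\dot z=A\hat z$.

(i) *Moves.* With all degrees normalized to one,

$$L=\begin{pmatrix}I&-B\\-B^\top&I\end{pmatrix},$$

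where $B$ is doubly stochastic. Agents of one color broadcast together. The singular value decomposition of $B$ therefore splits the system into orthogonal planes, with red and black coordinates

$$\dot y_R=\omega(\hat y_R-\sigma\hat y_B),\qquad\dot y_B=\omega(\hat y_B-\sigma\hat y_R).$$

Here $\lambda=1-\sigma$ lies in $[2/\chi,1]$, except that $\lambda=0$ on vectors that are constant on each color.

A *move* begins with a broadcast by all agents. Black then stays silent, while red uses inter-event times $h_1,\dots,h_k$ with sum $h$. Put $\varrho=\prod_j(1+\omega h_j)$ and $a=\omega h\lambda$. The move acts exactly by

$$y_R^+-\sigma y_B=\varrho(y_R-\sigma y_B),\qquad y_B^++\sigma y_R^+=y_B+\sigma y_R+a(2-\lambda)y_B.$$

Use the orthonormal coordinates $X=(y_B+y_R)/\sqrt2$ and $Y=(y_B-y_R)/\sqrt2$. The matrix of the move is polynomial in $(\varrho,\lambda)$ and affine in $a$. Setting $\lambda=0$ while keeping $a$ gives

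$$\mathcal M(a,g)=\begin{pmatrix}1+a&a\\a&g+a\end{pmatrix},\qquad g=2\varrho-1.$$

The attainable values of $\varrho$, and hence of $g$, are dense in $\mathbb C$. To see this, note that their closure is closed under products and contains $e^{\omega t}$ for $t\ge0$. Given $\varrho\ne0$, we solve

$$k\log(1+\omega h)+\omega t=\log\varrho+2\pi\mathrm il,\qquad h\in[2,3],\quad l\in\mathbb Z,\quad t\ge0.$$

Applying $\operatorname{Im}(\bar\omega\,\cdot)$ eliminates $t$. The right side then runs through an arithmetic progression with difference $2\pi\cos\phi\ne0$. The left side covers an interval of length at least $ck$, because $\operatorname{Im}(1+\omega h)^{-1}<0$. So for large $k$ there is a solution with real $t$. Taking real parts shows that $t>0$ for large $k$, since $\psi\ge\psi(2)>0$ on $[2,3]$ and $\cos\phi<0$.

(ii) *Emulating complex step sizes.* A *word* is a finite product of matrices $\operatorname{diag}(1,g)$ with attainable $g$, and of $d$ matrices $\mathcal M(\omega\theta_kt,-1)$ with $\theta_k>0$. Its upper left entry is a polynomial $F(t)=\prod_{k=1}^d(1+a_kt)$. We claim that some word satisfies

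$$a_k\notin(-\infty,0]\ \text{ for all }k,\qquad\sum_k\operatorname{Re}(a_k^b)<0. \tag{17}$$

For fixed $d$, these conditions are open in the coefficients of $F$. It suffices to find such an $F$ among limits of words, so we may use any $g\ne0$. We have

$$\operatorname{diag}(1,-1/g)\,\mathcal M(a,-1)\,\operatorname{diag}(1,g)=\begin{pmatrix}1+a&ag\\-a/g&1-a\end{pmatrix},\qquad a=\omega\theta t. \tag{18}$$

Letting $\theta\to0$ with $\theta g$ or $\theta/g$ fixed gives all the shears

$$\begin{pmatrix}1&\xi t\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\xi t&1\end{pmatrix},\qquad\xi\in\mathbb C\setminus\{0\}.$$

Let $d$ be even. As the rightmost factor take (18) with $\theta=1$ and $g=-\omega$, whose first column is $(1+\omega t,\ t)^\top$. Take $d-1$ shears as the other factors, and let $(W_1,W_2)$ be the first row of their product. Then

$$F=(1+\omega t)W_1+tW_2.$$

Separating even and odd parts shows that this formula is an affine bijection between the following two sets:

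- pairs with $W_1$ even, $W_1(0)=1$, $\deg W_1\le d-2$, and $W_2$ odd, $\deg W_2\le d-1$;
- polynomials of degree at most $d$ with $F(0)=1$ and $F'(0)=\omega$.

A dense set of such pairs arises from $d-1$ shears. Indeed, Euclid's algorithm subtracts $\xi t$ times the entry of lower degree from the other entry. It reaches $(1,0)$ in $d-1$ operations unless a leading coefficient vanishes. These coefficients are rational functions of the pair. None vanishes identically, as running the algorithm backwards with every $\xi=1$ shows.

Consequently, the polynomial

$$F(t)=\big(1+(\omega-\zeta)t\big)\Big(1+\frac{\zeta t}{d-1}\Big)^{d-1},\qquad\zeta=e^{\mathrm i\phi'},\quad\max\Big\{\phi,\frac\pi{2b}\Big\}<\phi'<\pi,$$

is a limit of words. All its $a_k$ have positive imaginary part, and

$$\sum_k\operatorname{Re}(a_k^b)\le2+(d-1)^{1-b}\cos(b\phi')<0$$

for large $d$. This proves the claim.

Fix a word satisfying (17); it depends only on $\beta$ and $\eta$. By (3),

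$$|F(t)|\asymp(1+t)^d\quad(t\ge0),\qquad\int_0^\infty\log|F(t)|\,t^{-1-b}\,dt<0. \tag{19}$$

(iii) *Stages.* For $1\le H\le\chi^2$, we implement the word with $t=H\lambda$. Suppose first that $\lambda\ge2/\chi$.

Each diagonal factor is implemented by a fixed move, with matrix error $O(\lambda)$. The factor $\mathcal M(\omega\theta_kt,-1)$ is implemented by a move in which red uses $\nu$ intervals of length $h_0$ and one of length $\theta_kH$. For this move, $|\varrho|\le C\chi^2e^{-c\nu}\le\lambda$ and $a=\omega\theta_kt+O(\nu\lambda)$. Its matrix error is thus $O(\nu\lambda(1+t))$.

Multiplying out, the error of the whole word is at most $C(1+t)^d(e^{C\nu\lambda}-1)$. By (19) and Bernoulli's inequality, the implemented upper left entry has modulus at most $|F(t)|e^{C\nu\lambda}$. All entries are at most $\chi^C$.

A *smoothing step* is a synchronous step of length $h_0/2$. It is diagonal in $(X,Y)$, with factors of modulus at most $e^{-c\lambda}$ and $e^{-c}$. A *stage* is the implemented word, preceded and followed by $C_3\nu$ smoothing steps. For a large integer $C_3$, its norm is at most

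$$|F(H\lambda)|e^{-2\nu\lambda}+\chi^Ce^{-2\nu}\le|F(H\lambda)|e^{-\nu\lambda}. \tag{20}$$

Here we used $|F|\ge c$ and $e^{-\nu\lambda}-e^{-2\nu\lambda}\ge ce^{-\nu}/\chi$.

For $\lambda=0$, every move is diagonal. A stage then fixes $X$ and contracts $Y$. In all cases a stage uses $O(\nu)$ broadcasts per agent.

(iv) *Sweeps.* Let $J$ be minimal with $2^J\ge\nu^2\chi^b$. A *sweep* consists of the stages $H_k=u_k^{-1/b}\le\chi^2$, $1\le k<2^J$, followed by $\nu^2$ smoothing steps. It uses $O(\nu^3\chi^b)$ broadcasts per agent and has duration $T_1\le\chi^C$.

For $\lambda\ge2/\chi$, put $\Theta(u)=\log|F(\lambda u^{-1/b})|-C_4\lambda$. By (19) and $\log|F(t)|=O(t)$, a suitable constant $C_4$ gives

$$\int_0^1\Theta=b\lambda^b\int_\lambda^\infty\log|F(t)|\,t^{-1-b}\,dt-C_4\lambda\le-c\lambda^b.$$

Since $\nu\ge C_4$, (20) bounds the norm of stage $k$ by $e^{\Theta(u_k)}$. By Lemma 2(c), a block of stages of level $i$ has norm at most $\exp(-c2^i\lambda^b+C\log\chi)$. This has two consequences.

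- A sweep contracts every vector orthogonal to consensus by $e^{-c\nu^2}$. On the plane $\lambda=0$, the final smoothing steps ensure this.
- Any run of consecutive stages has norm at most $\exp(CJ\log\chi)\le e^{C\nu}$, by Lemma 2(a),(b).

A stage contains $O(\nu)$ inter-event intervals. All but $d$ of them have bounded length, and those $d$ have length $O(\chi^2)$. Hence any part of a stage amplifies the pair $(z,\hat z)$ by at most $e^{C\nu}$. Any part of the final smoothing amplifies it by at most $C$.

By superposition, there is a number $\mathcal A=e^{C\nu}\ge\max(\chi,T_1)$ such that every solution of $\dot y=A\hat y+\xi(t)$ satisfies, during a sweep,

$$\sup\|y\|\le\mathcal A\big(\|y(0)\|+\sup\|\xi\|\big). \tag{21}$$

(v) *Restoring the costs.* Put $T=\mathcal A^9$, and choose $\alpha$ so that $\delta=\ell T\le1/2$ is a small constant. Start a sweep at $z$, and write

$$v=v(z),\qquad\bar w=\Pi w(z),\qquad U=\|v\|+\|\bar w\|.$$

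The function $y(t)=z(t)-z+v$ satisfies

$$\dot y=A\hat y+\bar w+\Delta(t),\qquad y(0)=v,\qquad\Delta(t)=w(z(t))-w(z).$$

Since $\|\Delta\|\le\ell\|y-v\|$, (21) gives $\sup\|\Delta\|\le4\ell\mathcal AU$.

The response to $\bar w$ lies in the plane $\lambda=0$. Its consensus part at the end is $T_1\bar w$. Its other part is at most $\mathcal A\|\bar w\|$ before the final smoothing steps, and it is unforced during them. The sweep therefore ends at

$$z_1=z-v+T_1\bar w+e,\qquad\|e\|\le\big(\mathcal Ae^{-c\nu^2}+4\ell\mathcal A^2\big)U.$$

Using also identity (6), we obtain for large $\chi$

$$\|e\|\le\mathcal A^{-6}U,\qquad\|v(z_1)\|\le\mathcal A^{-6}U. \tag{22}$$

Let one cycle consist of two sweeps followed by one synchronous step of length $T$. Put $\mathcal Q=\|v\|+T\|\bar w\|$. After the first sweep, (22) gives

$$\|z_1-z+v\|\le2\mathcal A^{-6}\mathcal Q,\qquad\|v(z_1)\|\le\mathcal A^{-6}\mathcal Q,\qquad\|\Pi w(z_1)\|\le3\mathcal Q/T.$$

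Applying (22) to the second sweep, its final state $z_2$ satisfies

$$\|z_2-z+v\|\le4\mathcal A^{-6}\mathcal Q,\qquad\|v(z_2)\|\le2\mathcal A^{-12}\mathcal Q.$$

Since $r(z_2)=Av(z_2)+\Pi w(z_2)$, it follows that $\|Tr(z_2)-T\bar w\|\le C(\mathcal A^{-3}+\delta)\mathcal Q$. By (4), the final step ends at a state $z^+$ with

$$\|z^+-z+v-T\bar w\|\le C(\mathcal A^{-3}+\delta)\mathcal Q.$$

For small $\delta$ and large $\chi$, Lemma 3 applies with $\ell T=\delta$ and $m=O(\nu^3\chi^b)=O(\chi^{1/2+\eta})$. ∎
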